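\documentclass[preprint,amsmath,amssymb]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{Schmidt eigenvalues of balanced multi-parametric random states: a complete set of complexity parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It has been proposed that the joint distribution of the Schmidt eigenvalues of a multi-parametric random state is governed by a single complexity parameter. We determine this distribution in total variation, for large subsystems of comparable dimensions. We assume that the components are independent and symmetric, have bounded moments and contain a Gaussian part of fixed variance (with vanishing pseudo-variance in the complex case). We also assume that the variance profile is balanced, i.e., has equal row sums and equal column sums. The joint density is then that of the ergodic ensemble times an explicit factor. Two such ensembles become indistinguishable by every function of the Schmidt spectrum if and only if they share the excess purity and the macroscopic singular values of their profiles. One parameter thus suffices for profiles with no non-trivial macroscopic singular value, while in general there are infinitely many. The main step is a theorem on the diffusion of singular values: under coarse regularity conditions, agreement of the traces of fixed powers becomes, after a finite time, agreement of the entire joint distribution.
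\end{abstract}

\maketitle

\section{Introduction}

The bipartite entanglement of a pure state is a function of its Schmidt eigenvalues. For an ergodic state, with identically distributed Gaussian components, their joint probability density ({\it jpdf}) is known exactly \cite{page,zs}. The formula relies on invariance under local rotations. It is lost as soon as the variances of the components differ or their law is not Gaussian.

Shekhar and Shukla \cite{ss} proposed to recover a common description through a single function $Y$ of the variances and means. They observed that a certain variation of these parameters is a diffusion of the state matrix, in which $Y$ is the time. Along one trajectory this is exact. Their larger expectation is that different ensembles with the same $Y$ and the same global constraints share the {\it jpdf}. They noted that this requires a rigorous analysis, and they asked whether it extends to non-Gaussian components. Later work has pursued the proposal by analytical arguments and numerics \cite{later}.

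Rigorous universality theorems address a different question. They show that particular local statistics, such as the correlation functions or the extreme eigenvalues, do not depend on the ensemble. This is known for matrices with a Gaussian component \cite{joh,bap} and for much more general ones \cite{py,cl}, and local laws are known for variance profiles \cite{aek}. Global linear statistics, on the other hand, do depend on the profile and on the fourth moments \cite{az,lx}. Neither kind of result says what else the {\it jpdf} might remember. Its asymptotic form has been found for spiked Gaussian models \cite{omh}, starting from a spherical integral. We know of no such result for a general variance profile or for non-Gaussian components.

The present work finds the {\it jpdf}, with an error that vanishes in total variation, for balanced ensembles of independent symmetric components with a Gaussian part. The answer is that it remembers the global linear statistics and nothing else. This gives the complete list of complexity parameters for these ensembles and the condition under which one of them suffices. Since the error is in total variation, the result applies at once to every entanglement measure and every spectral statistic, on any scale.

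The proof drives two eigenvalue diffusions by the same noise. This coupling is due to Bourgade, Erd\H{o}s, Yau and Yin \cite{beyy}, and was developed in \cite{lsy,bou,cl}. Nash-type estimates for such dynamics appear in \cite{ey}, and the total variation mixing of the Dyson diffusion is studied in \cite{bcl}. What we add is that, once the slow modes are matched, the coupled spectra approach each other to within a vanishing fraction of a level spacing in mean square. A further Gaussian perturbation then makes their laws indistinguishable. The argument needs no local law.

The paper is organized as follows. Section II defines the ensembles and states the result. Section III proves the theorem on the diffusion, and section IV derives the {\it jpdf} from it. Section V discusses the meaning of the parameters, and section VI lists what remains open. Two preparatory estimates are proved in the appendices. Throughout, $a\lesssim b$ means that $a$ is at most a constant times $b$, the constant being independent of $N$.

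\section{Component matrix ensemble and its complexity parameters}

\subsection{Multi-parametric distribution of the components}

Consider a state $|\Psi\rangle\propto\sum_{kl}C_{kl}|a_k\rangle|b_l\rangle$, with $C$ a real ($\beta=1$) or complex ($\beta=2$) matrix of size $N\times M$. The reduced density matrix is $\rho_A=CC^\dagger/\Tr CC^\dagger$. Its eigenvalues are $\lambda_1\le\dots\le\lambda_N$, and we write $P(\lambda)$ for their {\it jpdf}. Let $G$ have independent standard real, or circular complex, Gaussian entries with $\E|G_{kl}|^2=1$. The choice $C=G$ gives the ergodic ensemble,
\begin{equation}
P_0(\lambda)\propto\delta\Big(1-\sum_i\lambda_i\Big)\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\beta(M-N+1)/2-1}.
\end{equation}

We call a sequence of ensembles, with $N\to\infty$, {\it admissible} if the following hold.

(i) $N\le M\lesssim N$.

(ii) $C=D+\sqrt\theta\,G$ for a fixed $\theta\in(0,1)$. The entries $D_{kl}$ are independent of each other and of $G$, and $D_{kl}$ has the same law as $-D_{kl}$. For each $p$ the moments $\E|D_{kl}|^p$ are bounded uniformly in $k,l,N$. If $\beta=2$, then $\E D_{kl}^2=0$.

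(iii) The profile $h_{kl}=\E|C_{kl}|^2$ is {\it balanced}: each of its rows and columns has mean one.

In particular, a centred real or circular complex Gaussian ensemble is admissible if it satisfies (i) and its profile is balanced and bounded away from $0$ and $\infty$. No smoothness of the profile is required.

\subsection{The parameters}

Put $n=\sqrt{NM}$ and $q=\sqrt{N/M}$, and let $E$ be the matrix with entries $(h_{kl}-1)/n$. Define
\begin{equation}
\Lambda=\frac1{NM}\sum_{kl}\big(\E|C_{kl}|^4-2h_{kl}^2\big)-(2-\beta),\qquad \tau_k=\Tr(EE^T)^k .
\label{par}
\end{equation}
All these numbers vanish for $C=G$. The first is the excess purity, since $\E\,\Tr(CC^\dagger)^2=NM(N+M+2-\beta+\Lambda)$. The $\tau_k$ with $k\ge2$ record the singular values of $E$ that do not tend to zero, which we call macroscopic. Since $h-\theta$ is non-negative and balanced, $\|E\|\le1-\theta$. Hence
\begin{equation}
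|\Lambda|\lesssim1,\qquad 0\le\tau_k\lesssim(1-\theta)^{2k}.
\label{decay}
\end{equation}

We also need the Marchenko--Pastur law of the singular values,
\begin{equation}
\varrho(dx)=\frac{\sqrt{(x_+^2-x^2)(x^2-x_-^2)}}{\pi q x}\,dx,\qquad x_-\le x\le x_+,\quad x_\pm=q^{-1/2}\pm q^{1/2},
\label{mp}
\end{equation}
and the Chebyshev polynomials $\Gamma_k$ defined by $\Gamma_k(q+q^{-1}+z+z^{-1})=z^k+z^{-k}$. The collective coordinates of the Schmidt spectrum are
\begin{equation}
Z_k(\lambda)=\sqrt{\frac\beta{2k}}\Big[\sum_i\Gamma_k(n\lambda_i)-N\int\Gamma_k(x^2)\varrho(dx)-\mathbf 1_{\{\beta=1,\;k\text{ even}\}}\Big].
\label{Z}
\end{equation}
For example, $Z_2=\frac12\sqrt\beta\,\Pi$, where $\Pi=NM\,\Tr\rho_A^2-(N+M+2-\beta)$ is the centred purity.

\subsection{Joint distribution of the Schmidt eigenvalues}

For $k\ge2$ set $v_k=1+\tau_k$. Set $\mu_2=\frac12\sqrt\beta\,\Lambda$, and $\mu_k=\tau_{k/2}/\sqrt{2k}$ if $\beta=1$ and $k\ge4$ is even. All other $\mu_k$ are zero. Let
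\begin{equation}
\ell_k(z)=\frac1{\sqrt{v_k}}\exp\Big[\frac{z^2}2-\frac{(z-\mu_k)^2}{2v_k}\Big],\qquad
L_K=\min\Big\{K,\;\prod_{k=2}^K\ell_k(Z_k)\Big\}.
\end{equation}

\begin{theorem}
For every admissible sequence of ensembles,
\begin{equation}
\lim_{K\to\infty}\;\limsup_{N\to\infty}\int\big|P(\lambda)-L_K(\lambda)P_0(\lambda)\big|\,d\lambda=0 .
\label{main}
\end{equation}
\end{theorem}

\begin{corollary}
Let $P$ and $P'$ belong to admissible sequences with the same $N$, $M$ and $\beta$.

(a) $\int|P-P'|\,d\lambda\to0$ if and only if $\Lambda-\Lambda'\to0$ and $\tau_k-\tau_k'\to0$ for every $k\ge2$.

(b) A sequence of events has $P$-probability tending to zero if and only if it has $P_0$-probability tending to zero.

(c) If $\tau_2\to0$, or equivalently $\|E\|\to0$, the {\it jpdf} depends on the single parameter $\Lambda$:
\begin{equation}
\frac{P(\lambda)}{P_0(\lambda)}-\exp\Big[\frac{\beta\Lambda}4\,\Pi(\lambda)-\frac{\beta\Lambda^2}8\Big]\longrightarrow0\quad\text{in $P_0$-probability.}
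\label{single}
\end{equation}
If $\tau_2\not\to0$, then $P$ is not asymptotically equal to any such ensemble.
\end{corollary}

\section{Diffusion of Schmidt eigenvalues: loss of memory}

\subsection{The diffusion theorem}

We use the rescaled matrix $X=C/\sqrt n$ and the flow
\begin{equation}
dX=-\tfrac12X\,dt+n^{-1/2}d\mathcal B,\qquad
X(t)\overset{d}{=}e^{-t/2}X(0)+\sqrt{1-e^{-t}}\;G/\sqrt n,
\label{flow}
\end{equation}
where $\mathcal B$ is a matrix Brownian motion. This is the diffusion of \cite{ss}, with $t$ proportional to $Y$. In this section $X(0)$ may have any law, and $N\le M\lesssim N$. Let $x_1\le\dots\le x_N$ be the singular values of $X$.

Fix $T>0$. Let $\varrho_t$, $0\le t\le T$, be a measurable family of probability measures on $[0,R]$, with quantile functions $Q_t$. They may depend on $N$. We say that the flow is {\it regular} with respect to $\varrho_t$ if the following hold for large $N$, with constants $R,R_1,c_0>0$ independent of $N$ and $t$.

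(H0) $R^{-1}|s-s'|\le|Q_t(s)-Q_t(s')|\le R|s-s'|^{2/3}$ for $s,s'\in[0,1]$.

(H1) $\E\big|\sum_if(x_i(t))-N\int f\,d\varrho_t\big|^2\le R_1\|f\|_{C^6}^2$ for every smooth even $f$ supported in $[-R-1,R+1]$.

(H2) With probability at least $1-N^{-10}$, $\max_i|x_i(t)-Q_t(i/N)|\le N^{-c_0}$.

\begin{theorem}
Let $X(t)$ and $X'(t)$ be regular on $[0,T]$ with respect to the same $\varrho_t$. Suppose that the initial matrices can be coupled so that, for every fixed $m$,
\begin{equation}
\Tr(XX^\dagger)^m-\Tr(X'X'^\dagger)^m\to0\quad\text{in probability at }t=0.
\label{match}
\end{equation}
Then, for every fixed $T'>T$, the total variation distance between the laws of the singular values of $X(T')$ and $X'(T')$ tends to zero.
\end{theorem}

The singular values obey
\begin{equation}
dx_i=\frac{dB_i}{\sqrt{\beta n}}-\frac{x_i}2dt+\frac1{2n}\Big[\sum_{j\ne i}\Big(\frac1{x_i-x_j}+\frac1{x_i+x_j}\Big)+\frac{M-N+1-1/\beta}{x_i}\Big]dt,
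\label{sde}
\end{equation}
with independent standard Brownian motions $B_i$. If $\beta=1$ and $M=N$, then $x_1$ is in addition reflected at zero. This equation has a unique strong solution from every starting point, and the particles are distinct and positive at almost all times \cite{sdes}.

We start two solutions $x,x'$ from the coupling (\ref{match}) and drive them by the same $B_i$. Write
\begin{equation}
u=x-x',\qquad \mathcal E=N\sum_iu_i^2,\qquad \Delta(f)=\sum_i\big[f(x_i)-f(x_i')\big].
\end{equation}
The noise cancels in $u$. Every remaining term of (\ref{sde}), including the reflection, decreases $\mathcal E$. Keeping only the terms $1/(x_i-x_j)$ gives
\begin{equation}
d\mathcal E\le-q\,\mathcal D\,dt,\qquad
\mathcal D=\sum_{i<j}\frac{(u_i-u_j)^2}{(x_i-x_j)(x_i'-x_j')}\ge0 .
\label{diss}
\end{equation}
Our aim is to show that $\mathcal E(T)\to0$ in probability.

\subsection{Separation of slow and fast modes}

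Let $\mathcal G_t$ be the event that both $x(t)$ and $x'(t)$ satisfy the bound in (H2).

\begin{lemma}
For large $N$, each $t$ and each integer $1\le L\le(\log N)^4$, there are deterministic even functions $f_1,\dots,f_L$, supported in $[-R,R]$, with $\|f_a\|_{C^r}\lesssim L^{r-1}$ for each fixed $r\ge1$, such that on $\mathcal G_t$
\begin{equation}
\mathcal E\lesssim L^{-1/3}\mathcal D+L\sum_{a=1}^L\Delta(f_a)^2 .
\label{key}
\end{equation}
The implied constants do not depend on $L$ or $t$.
\end{lemma}

{\it Proof.} Divide the indices into the blocks $I_a=\{i:a-1<Li/N\le a\}$, and write $\xi(s)=Q_t(s/L)$. Choose a smooth $\psi_a$ with values in $[0,1]$, equal to one on $[\xi(a-\frac23),\xi(a-\frac13)]$ and supported in $[\xi(a-\frac56),\xi(a-\frac16)]$. By (H0) we can have $\|\psi_a\|_{C^r}\lesssim L^r$. Set $f_a(x)=-\int_{|x|}^\infty\psi_a$, which is constant near zero.

We have $\Delta(f_a)=\sum_ig_iu_i$, where $g_i\in[0,1]$ is the mean of $\psi_a$ between $x_i$ and $x_i'$. Since $N^{-c_0}\ll1/L$, on $\mathcal G_t$ the weight $g_i$ vanishes outside $I_a$, and it equals one for at least $N/4L$ indices. Let $\bar u=\Delta(f_a)/\sum_ig_i$. This is a weighted mean of $u$ over $I_a$, so Jensen's inequality gives
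\begin{equation}
\sum_{i\in I_a}u_i^2\le2\sum_{i\in I_a}(u_i-\bar u)^2+2|I_a|\bar u^2
\lesssim\frac LN\sum_{i,j\in I_a}(u_i-u_j)^2+\frac LN\Delta(f_a)^2 .
\end{equation}
For $i,j\in I_a$, (H0) and (H2) give $(x_i-x_j)(x_i'-x_j')\lesssim L^{-4/3}$. Summing over $a$ proves (\ref{key}). $\square$

Combining (\ref{diss}) and (\ref{key}), we obtain constants $c_1,c_2>0$ such that, for every allowed $L$,
\begin{equation}
d\mathcal E\le\Big[-c_1L^{1/3}\mathcal E+c_2L^{4/3}\mathbf 1_{\mathcal G_t}\sum_a\Delta(f_a)^2+c_1L^{1/3}\mathcal E\,\mathbf 1_{\mathcal G_t^c}\Big]dt .
\label{gron}
\end{equation}
On $\mathcal G_0$ we have $\mathcal E(t)\le\mathcal E(0)\le4N^{2-2c_0}\le N^2$ at all times. By (H2), the last term of (\ref{gron}) therefore has expectation $O(N^{-7})$ on $\mathcal G_0$.

\subsection{Proof of Theorem 2}

{\bf The distance becomes bounded.} Let $F(t)=\E[\mathcal E(t)\mathbf 1_{\mathcal G_0}]$, a non-increasing function. By (H1), $\E\Delta(f_a)^2\lesssim L^{10}$. Taking expectations in (\ref{gron}) and integrating gives, for some $c_3\ge1$,
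\begin{equation}
F(t+s)\le e^{-c_1L^{1/3}s}F(t)+c_3L^{13},\qquad 1\le L\le(\log N)^4 .
\label{iter}
\end{equation}
First take $L=2^J$, the largest allowed power of two. Since $F(0)\le N^2$, we get $F(T/3)\le2c_32^{13J}$ for large $N$.

Suppose next that $F(t)\le2c_32^{13(j+1)}$. Applying (\ref{iter}) with $L=2^j$ and $s_j=(14\log2/c_1)2^{-j/3}$ gives $F(t+s_j)\le2c_32^{13j}$. The $s_j$ are summable, so we can fix $j_0$, independent of $N$, with $\sum_{j\ge j_0}s_j\le T/3$. Descending from $J$ to $j_0$ yields
\begin{equation}
F(2T/3)\le2c_32^{13j_0}.
\label{bdd}
\end{equation}

{\bf The slow modes stay matched.} Let $p_m=\sum_ix_i^{2m}$, with $p_0=N$. It\^o's formula gives
\begin{align}
dp_m={}&\frac{2m}{\sqrt{\beta n}}\sum_ix_i^{2m-1}dB_i-mp_m\,dt\nonumber\\
&+\frac mn\Big[\sum_{a+b=m-1}p_ap_b+\Big(M-N+1-m+\frac{2(m-1)}\beta\Big)p_{m-1}\Big]dt .
\end{align}
Stop both processes when one of the largest singular values reaches a level $R'$. On $\mathcal G_0$ this happens before $T$ with probability $O(1/R')$, by Doob's inequality for the norm of the matrix martingale in (\ref{flow}).

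Until then, the drift of $p_m-p_m'$ is bounded by a constant times $\sum_{a\le m}|p_a-p_a'|$, because $p_a/n$ is bounded. The quadratic variation of its martingale part is $\lesssim\mathcal E(0)/N^2\le4N^{-2c_0}$ on $\mathcal G_0$. Gronwall's inequality and (\ref{match}), followed by $R'\to\infty$, give
\begin{equation}
\sup_{t\le T}|p_m(t)-p_m'(t)|\to0\quad\text{in probability, for every fixed }m.
\label{pers}
\end{equation}

{\bf The distance vanishes.} Fix $L$ and $\eta>0$. Let $\chi$ be a smooth even cutoff, equal to one on $[-R-\frac12,R+\frac12]$ and supported in $[-R-1,R+1]$. The functions $f_a$ are bounded in $C^7$, uniformly in $N$ and $t$. Hence there are even polynomials $\pi_a$, with uniformly bounded degrees and coefficients, such that $\|(f_a-\pi_a)\chi\|_{C^6}\le\eta$. On $\mathcal G_t$,
\begin{equation}
\Delta(f_a)=\Delta(\pi_a)+\Delta\big((f_a-\pi_a)\chi\big).
\end{equation}
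The first term tends to zero uniformly in $t$ by (\ref{pers}). The second has mean square at most $4R_1\eta^2$ by (H1). As $\eta$ is arbitrary, $\int_0^T\mathbf 1_{\mathcal G_t}\Delta(f_a)^2dt\to0$ in probability.

Integrating (\ref{gron}) over $[2T/3,T]$ now gives
\begin{equation}
\mathcal E(T)\le e^{-c_1L^{1/3}T/3}\,\mathcal E(2T/3)+o(1)
\end{equation}
in probability. By (\ref{bdd}), $\mathcal E(2T/3)$ is bounded in probability. Since $L$ is arbitrary, $\mathcal E(T)\to0$ in probability.

{\bf From distance to total variation.} Put $s=T'-T$. The law of $G$ is invariant under left and right rotations. Given $x(T)$, the singular values at time $T'$ are therefore distributed as those of
\begin{equation}
e^{-s/2}\,\mathrm{diag}\,x(T)+\sqrt{1-e^{-s}}\;G/\sqrt n ,
\end{equation}
and similarly for $x'(T)$. These two Gaussian matrices differ only in their means. Their total variation distance is $\lesssim\min\{1,\sqrt{\mathcal E(T)}\}$. Averaging over the coupling proves Theorem 2. $\square$

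\section{Derivation of the joint distribution}

\subsection{Input from the ensemble}

An admissible ensemble remains admissible under the flow. Let $\tilde Z_k$, $k\ge1$, be defined by (\ref{Z}) with $x_i^2$ in place of $n\lambda_i$. Extend the parameters to $k=1$ by
\begin{equation}
\mu_1=0,\qquad v_1=\frac\beta{2NM}\sum_{kl}\mathrm{Var}\,|C_{kl}|^2 .
\end{equation}
The Gaussian part keeps $v_1$ bounded away from zero. The next two lemmas are proved in appendices A and B.

\begin{lemma}
The flow of an admissible ensemble is regular with respect to $\varrho_t=\varrho$. In (H2), $N^{-10}$ can be replaced by $N^{-20}$.
\end{lemma}

\begin{lemma}
For an admissible ensemble, along any subsequence on which $q$, $\Lambda$ and all $\tau_k$ converge, $(\tilde Z_k)_{k\ge1}$ converges in law to independent Gaussian variables with means $\lim\mu_k$ and variances $\lim v_k$. For the stationary flow $X(0)=G/\sqrt n$, the pairs $(\tilde Z_k(0),\tilde Z_k(t))$ converge to independent standard Gaussian pairs with correlations $e^{-kt}$.
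\end{lemma}

\subsection{Proof of Theorem 1}

We first work along a subsequence as in Lemma 3. We write $\E_0$ for the expectation when $C=G$, and $\nu$ for the law of a sequence of independent standard Gaussians.

{\bf Removing half of the Gaussian part.} Define $t_*$ by $e^{-t_*}=1-\theta/2$. Then $X$ is the value at time $t_*$ of the flow started from the admissible ensemble
\begin{equation}
C^0=\big(D+\sqrt{\theta/2}\;G\big)/\sqrt{1-\theta/2}.
\end{equation}
Let $g\nu$ and $g_*\nu$ be the limit laws of $\tilde Z$ for $C^0$ and $C$, so that $g_*=\prod_{k\ge1}\ell_k$. By (\ref{decay}) these products converge, are positive, and belong to $L^p(\nu)$ for some $p>1$.

Let $\mathcal M_t$ be the Ornstein--Uhlenbeck semigroup on $L^1(\nu)$ in which the $k$th coordinate has correlation $e^{-kt}$. Under the flow, $h-1$ is multiplied by $e^{-t}$ and the fourth cumulants by $e^{-2t}$. Thus $\mu_k$ is multiplied by $e^{-kt}$ and $v_k-1$ by $e^{-2kt}$, which means that $g_*=\mathcal M_{t_*}g$.

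{\bf An invariant comparison ensemble.} Let $\mathcal T_t$ be the semigroup of (\ref{flow}), which is self-adjoint for $\E_0$. Let $\phi$ be a bounded continuous function of finitely many coordinates. Then
\begin{equation}
\E_0\big|\mathcal T_t[\phi(\tilde Z)]-(\mathcal M_t\phi)(\tilde Z)\big|^2\to0 .
\label{mehler}
\end{equation}
Indeed, on expanding the square, each term is an expectation at two times of the stationary flow. By Lemma 3 the limit is $\langle\phi,\mathcal M_{2t}\phi\rangle-2\langle\phi,\mathcal M_t^2\phi\rangle+\|\mathcal M_t\phi\|^2=0$.

Choose such functions $g_j\ge0$, with $\int g_j\,d\nu=1$ and $g_j\to g$ in $L^p(\nu)$. Let $X'(0)$ have the density $w_N=g_j(\tilde Z)/\E_0g_j(\tilde Z)$ with respect to $G/\sqrt n$. Put also
\begin{equation}
\phi_K(z)=\min\{K,\ell_1(z_1)\}\,\min\Big\{K,\prod_{k=2}^K\ell_k(z_k)\Big\}.
\end{equation}
For fixed $j$ and $K$, Lemma 3 and (\ref{mehler}) give the limits of all the quantities below. If $j=j_N\to\infty$ slowly enough, we therefore have:
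\begin{itemize}
\item $\sup w_N\le N$, and $\E_0w_N^p$ is bounded;
\item the law of $\tilde Z$ for $X'(0)$ converges to $g\nu$;
\item for each $K$, $\E_0|\mathcal T_{t_*}w_N-\phi_K(\tilde Z)|\to\|g_*-\phi_K\|_{L^1(\nu)}$.
\end{itemize}

The density of $X'(t)$ is $\mathcal T_tw_N$, and it obeys the same two bounds as $w_N$. The supremum bound and Lemma 2 give (H2). For $C=G$, the sum $\sum_if(x_i)$ is a Lipschitz function of the Gaussian entries, with constant $\lesssim\|f'\|_\infty$. Hence the bound (H1) holds for $G$ with all moments, and H\"older's inequality gives (H1) for $X'(t)$. So $X'(t)$ is regular.

The sequences $\tilde Z$ of the two initial ensembles have the same limit law. By the Skorokhod representation they can be coupled so that (\ref{match}) holds. We apply Theorem 2 with $T=t_*/2$ and $T'=t_*$. If $r_N$ is the density of the singular values of $X$ relative to those of $G/\sqrt n$, then $\E_0|r_N-\mathcal T_{t_*}w_N|\to0$. Consequently
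\begin{equation}
\limsup_{N\to\infty}\E_0\big|r_N-\phi_K(\tilde Z)\big|\le\|g_*-\phi_K\|_{L^1(\nu)} .
\label{almost}
\end{equation}

{\bf The trace constraint.} For $C=G$ we have $x_i^2=(1+\delta)n\lambda_i$, where $\delta$ is of order $1/N$ and independent of $\lambda$. The coordinate $\tilde Z_1$ is a function of $\delta$ alone. For $k\ge2$, a Taylor expansion in $\delta$ gives
\begin{equation}
\tilde Z_k-Z_k=\sqrt{\beta/2k}\;N\delta\int x^2\,\Gamma_k'(x^2)\,\varrho(dx)+o(1)
\end{equation}
in probability. The integral vanishes, because $x^2\varrho(dx)$ is a semicircle in the variable $x^2$ and $\Gamma_k'$ is a multiple of its orthogonal polynomial of degree $k-1$.

We may thus replace $\tilde Z_k$ by $Z_k$ in (\ref{almost}) for $k\ge2$. Take the conditional expectation given $\lambda$, and use $P/P_0=\E_0[r_N\,|\,\lambda]$. This gives
\begin{equation}
\limsup_{N\to\infty}\int|P-L_KP_0|\,d\lambda\le\|g_*-\phi_K\|_{L^1(\nu)}+\int(\ell_1-K)_+\,d\nu .
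\end{equation}
The right side tends to zero as $K\to\infty$. The convergence is uniform over all subsequential limits, by (\ref{decay}) and the bounds on $v_1$. This proves (\ref{main}). $\square$

\subsection{Proof of Corollary 1}

Pass again to subsequences on which the parameters converge. By Theorem 1, $\int|P-P'|\,d\lambda$ converges to the $L^1(\nu)$ distance between $\prod_{k\ge2}\ell_k$ and $\prod_{k\ge2}\ell_k'$. This vanishes exactly when all limiting $\mu_k$ and $v_k$ with $k\ge2$ agree, which is (a).

Under $P_0$, the ratio $P/P_0$ converges in law to a strictly positive variable of mean one. Le Cam's first lemma then gives (b).

For (c), note that $\|E\|^4\le\tau_2\le\tau_1\|E\|^2$ and that $\tau_k\le\tau_2$ for $k\ge2$. If $\tau_2\to0$, only the factor $\ell_2$ survives, with $v_2\to1$. This is (\ref{single}). The last statement follows from (a). $\square$

\section{Discussion: physical interpretation of the complexity parameters}

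{\bf The single parametric regime.} When $\|E\|\to0$, the arrangement of the variances and the shape of the distribution matter only through $\Lambda$. The weight in (\ref{single}) is of Boltzmann form, with the purity as the energy, as in the statistical mechanics of \cite{facchi}.

For complex Gaussian components $\Lambda=0$. The whole Schmidt spectrum is then asymptotically that of the ergodic state, even if the variances differ by large fixed factors. For real Gaussian components, $\Lambda$ is the mean square of $h_{kl}-1$. For identically distributed components it is the fourth cumulant. Thus an inhomogeneous real Gaussian state and a homogeneous non-Gaussian one have the same {\it jpdf} whenever these two numbers agree. This answers the question of \cite{ss} on non-Gaussian components within the admissible class.

{\bf Relation to $Y$.} Measure the variances in units of their stationary value, and let a bar denote the average over entries. For real Gaussian components with zero means, the parameter of \cite{ss} and the one found here are, up to additive constants,
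\begin{equation}
Y=-\frac1{4\gamma}\,\overline{\log(h-1)^2},\qquad
-\frac1{4\gamma}\log\Lambda=-\frac1{4\gamma}\log\overline{(h-1)^2},
\end{equation}
where $\gamma$ is the relaxation constant of \cite{ss}. They advance at the same rate along any one trajectory. To compare different trajectories, the logarithm has to be taken after the average.

{\bf When one parameter is not enough.} Let $M=N$ be a power of two, and let $h=1+\epsilon\left(\begin{smallmatrix}H&-H\\-H&H\end{smallmatrix}\right)$ entrywise, with $0<\epsilon<1$. Take for $H$ either a Hadamard matrix or the matrix of ones. The two Gaussian ensembles have the same list of variances, so they have the same $Y$ and the same $\Lambda$. But $\tau_2\to0$ for the first and $\tau_2=\epsilon^4$ for the second. By Corollary 1(a) they remain distinguishable. No symmetric function of the variances can therefore determine the {\it jpdf}.

Similarly, for any $r$, consider $h_{kl}=1+2\sum_{j=1}^r\epsilon_j\cos(2\pi j(k-l)/N)$ with $\epsilon_1>\dots>\epsilon_r>0$ and $\sum_j\epsilon_j<\frac14$. Here $\tau_k=2\sum_j\epsilon_j^{2k}$. This is an $r$-parameter family of pairwise inequivalent ensembles.

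{\bf Transfer of results, and hierarchies of states.} By Corollary 1(b), whatever holds with high probability for the ergodic Schmidt spectrum holds for every admissible one. For example, the probability that one of two independent complex ergodic states can be converted into the other by local operations and classical communication tends to zero \cite{jkm}. This event depends only on the two spectra \cite{nielsen}, and property (b) passes to independent pairs. The same is therefore true for states drawn from any two complex admissible ensembles of equal size. The parameters classify the ensembles, but they do not order typical individual states.

{\bf Role of the assumptions.} None of the three main restrictions can simply be dropped. For discrete components the spectrum takes finitely many values, so its law is singular with respect to $P_0$. A balanced profile with two disconnected blocks, which violates $\theta>0$, gives two independent spectra without mutual repulsion. A macroscopic imbalance of the rows changes the purity at leading order.

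\section{Conclusion}

For balanced ensembles of independent symmetric components with bounded moments and a Gaussian part, we have obtained the {\it jpdf} of the Schmidt eigenvalues up to a vanishing error in total variation. Its complete set of parameters is $\Lambda,\tau_2,\tau_3,\dots$. The single parametric description holds, with the excess purity as the parameter, when the profile has no non-trivial macroscopic singular value.

Several questions remain. Theorem 1 does not cover non-zero means or unbalanced profiles, and in particular not the three ensembles simulated in \cite{ss}. Theorem 2 allows a general density $\varrho_t$, but its hypotheses and the trace fluctuations would have to be worked out in those cases. We have not obtained a rate of convergence. Finally, it is natural to ask whether the Gaussian part can be replaced by the assumption of a smooth density.

\appendix

\section{Regularity of admissible ensembles}

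We prove Lemma 2. All estimates are uniform along the flow, so we drop $t$. The density (\ref{mp}) is bounded above, and it is bounded below by a constant times $\sqrt{(x_+-x)(x-x_-)}$. This gives (H0).

We use two published results. Let $H$ be a $d\times d$ Hermitian matrix which is a deterministic matrix plus a sum of independent centred ones. Put $\sigma^2=\|\E(H-\E H)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries. Let $H_{\rm free}$ be the matrix-valued semicircular element with the same mean and covariance.

(F1) \cite{bbvh} If $H$ is Gaussian, the expected normalized trace of $(z-H)^{-1}$ differs from that of $(z-H_{\rm free})^{-1}$ by at most $v^2\sigma^2|{\rm Im}\,z|^{-5}$.

(F2) \cite{bbvh,bvh} Suppose that the centred summands have norm at most $b$. Except with probability $O(de^{-s})$, the spectrum of $H$ lies within a distance
\begin{equation}
O\big(\sqrt{v\sigma}\,(\log d)^{3/4}+v\sqrt s+b^{1/3}\sigma^{2/3}s^{2/3}+bs\big)
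\end{equation}
of the spectrum of $H_{\rm free}$. The constants are universal.

We apply these to
\begin{equation}
H_\alpha=\begin{pmatrix}\alpha&X\\X^\dagger&-\alpha\end{pmatrix},\qquad\alpha=0,1,
\end{equation}
for which $d=N+M$, $\sigma\lesssim1$ and $v^2\lesssim1/N$. By balance, the covariance map preserves the matrices that are scalar on each diagonal block, and it acts on them as for $h\equiv1$. The free model therefore has the same distribution as for $h\equiv1$. It consists of the values $\pm\sqrt{\alpha^2+x^2}$, with $x$ distributed by $\varrho$ and weight $N$ for each sign, and of an atom of weight $M-N$ at $-\alpha$.

{\bf Proof of (H1).} Let $\Phi(X)=\Tr f(H_0)=2\sum_if(x_i)+(M-N)f(0)$. Write $f$ as a Fourier integral and apply Duhamel's formula. Since one entry of $X$ is a perturbation of rank two, every derivative of $\Phi$ of order $1\le r\le4$ in that entry is $\lesssim\int|\xi|^r|\hat f(\xi)|d\xi\lesssim\|f\|_{C^6}$. We normalize $\|f\|_{C^6}=1$.

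Replace the entries one at a time by Gaussians of the same variance. The first three moments agree by (ii), so $\E\Phi$ changes in total by $\lesssim\sum_{kl}\E|X_{kl}|^4\lesssim1$. For the Gaussian matrix, (F1) and the Helffer--Sj\"ostrand formula show that $\E\Phi$ is within $O(dv^2\sigma^2)=O(1)$ of its free value. Thus $|\E\sum_if(x_i)-N\int f\,d\varrho|\lesssim1$.

For the variance, let $X^{kl}$ be $X$ with the entry $kl$ set to zero, and let $\nabla_{kl}$ be the gradient in that entry. The Efron--Stein inequality, Taylor's formula and independence give
\begin{align}
\mathrm{Var}\,\Phi&\le\sum_{kl}\E|\Phi(X)-\Phi(X^{kl})|^2
\lesssim\sum_{kl}\Big(\frac1N\E|\nabla_{kl}\Phi(X^{kl})|^2+\frac1{N^2}\Big)\nonumber\\
&\lesssim1+\frac1N\sum_{kl}\E|\nabla_{kl}\Phi(X)|^2\lesssim1+\frac1N\E\,\Tr f'(H_0)^2\lesssim1 .
\end{align}

{\bf Proof of (H2).} Truncate the entries at $|C_{kl}|=N^{1/10}$. They remain centred, by symmetry. By the moment bounds, this changes $C$ with probability $O(N^{-100})$, and it changes the covariances by $O(N^{-100})$ and hence the free model by $O(N^{-10})$ in norm. Apply (F2) to $H_1$ with $s=(\log N)^2$. The positive eigenvalues of $H_1$ are $\sqrt{1+x_i^2}$. So, for some $c>0$, all $x_i$ lie within $N^{-c}$ of $[x_-,x_+]$, except with probability $O(N^{-100})$.

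Next let $F_N$ be the empirical distribution function of the $x_i$. Applying (H1) to steps smoothed on the scale $N^{-1/7}$ shows that $\E F_N$ is uniformly within $O(N^{-1/7})$ of the distribution function of $\varrho$. Changing one row of $X$ changes $F_N(x)$ by at most $1/N$. McDiarmid's inequality, on a grid of spacing $1/N$, then gives the same bound for $F_N$, except with probability $O(N^{-100})$. Together with (H0) and the bound on the extreme values, this proves (H2). $\square$

\section{Fluctuations of the traces}

We prove Lemma 3. The counting is of the standard kind \cite{az,kms}. We include it because the profile is not assumed to have a limit. Put $W=XX^\dagger$ and $S=h/n$. The rows of $S$ sum to $1/q$ and its columns to $q$. Define
\begin{equation}
\sigma_k=\Tr(SS^T)^k=1+\tau_k,\qquad
\kappa=\sum_{kl}\Big[\E|X_{kl}|^4-\Big(1+\frac2\beta\Big)S_{kl}^2\Big]=\Lambda-(2-\beta)\tau_1 .
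\end{equation}

{\bf Order of the terms.} Represent $\Tr W^m$ by a polygon with $2m$ sides. Its corners carry row and column indices alternately, and its sides carry entries $X$ and $\bar X$ alternately. Consider $r$ such polygons with $2m$ sides in total. Their joint cumulant is a sum over the partitions of the sides that connect all the polygons. The sides in one block carry the same entry and contribute its cumulant. By symmetry only even blocks occur.

The identifications define a connected bipartite graph, whose $V$ vertices are the free indices and whose edges are the blocks. The contribution of the partition is $O(N^{V-m})$.

The incidence graph between polygons and blocks is connected and has even degrees. An Euler circuit in it splits each block into pairs in such a way that the polygons stay connected. Gluing along these pairs gives a connected closed surface with at least $V$ vertices. Euler's formula yields $V-m\le2-r$. Hence the cumulants with $r\ge3$ vanish in the limit.

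For $r=1$, the terms with $V=m+1$ are trees. By balance they sum exactly to $N\int x^{2m}\varrho(dx)$.

{\bf Terms of order one.} For $r=1,2$ it remains to list the terms with $V=m$. A connected graph has at most one more vertex than it has edges. So either the graph is a tree with one block of size four and all others pairs, or it has a single cycle, of some length $2k\ge2$, and all blocks are pairs. Each polygon traces a closed walk in the graph, which crosses every bridge an even number of times. This leaves four possibilities.

(1) $r=1$, and the graph is a tree with one edge used four times.

(2) $r=1$, and the walk goes twice round the cycle. Winding number zero is excluded, since it would give an orientable surface of Euler characteristic one. Here $X$ is paired with $X$, so the term is absent for $\beta=2$.

(3) $r=2$, and the graph is a tree with one edge used twice by each polygon.

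(4) $r=2$, and each walk goes once round the cycle. Indeed, an edge shared by the two polygons must lie on the cycle, so both winding numbers are odd.

Call a side {\it through} if it lies on the cycle or in the block of size four. Between consecutive through sides, the other sides are paired without crossings and form pendant trees. Summing over the indices of these trees, from the leaves inwards, gives $1/q$ for each column vertex and $q$ for each row vertex.

Now take a single polygon with $2m$ sides, of which $2k>0$ are through. Mark a side $-$ if it closes a pair, and $+$ otherwise. Cyclic matching of brackets shows that the decorations correspond bijectively to the sign sequences with sum $2k$. Each $-$ has weight $q$ or $1/q$ according to the parity of its position. The total weight is therefore
\begin{equation}
c_{mk}=[\zeta^{2k}]\,(\zeta+q\zeta^{-1})^m(\zeta+q^{-1}\zeta^{-1})^m=[z^k]\,(q+q^{-1}+z+z^{-1})^m .
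\end{equation}
In other words, $w^m=c_{m0}+\sum_{k\ge1}c_{mk}\Gamma_k(w)$.

After the trees are summed, a block of size four contributes $\kappa$ and a cycle of length $2k$ contributes $\sigma_k$. In case (4), the two sets of through sides can be glued in $k$ ways for each relative orientation. Both orientations contribute if $\beta=1$, and only one if $\beta=2$. Hence
\begin{align}
\E\,\Tr W^m&=N\int x^{2m}\varrho(dx)+c_{m2}\kappa+(2-\beta)\sum_{k\ge1}c_{m,2k}\,\sigma_k+O(N^{-1}),\\
\mathrm{Cov}(\Tr W^m,\Tr W^{m'})&=c_{m1}c_{m'1}\kappa+\frac2\beta\sum_{k\ge1}k\,c_{mk}c_{m'k}\,\sigma_k+O(N^{-1}).
\end{align}
In the basis $\Gamma_k$ the covariance is diagonal, and the means and variances of the $\tilde Z_k$ are $\mu_k$ and $v_k$ up to $O(N^{-1})$.

For the stationary flow at two times the same count applies, with $\kappa=0$ and $\sigma_k=1$. Each of the $2k$ pairs joining polygons at different times carries an additional factor $e^{-t/2}$. This gives the correlation $e^{-kt}$. $\square$

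\end{document}
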